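\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{Exact Sample Complexity for Partially Observed Linear Systems Identification under Bounded Noises}}
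\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the state is measured exactly, bounded noise lets set-membership estimation (SME) reach accuracy $\epsilon$ with $\widetilde{\mathcal O}(1/\epsilon)$ samples. We determine what happens for stable linear systems whose state is hidden. The answer depends on one integer $k$, the number of noise entries needed by the sparsest parity relations that span the outputs. For nondegenerate model classes, SME needs $\Theta(\epsilon^{-k})$ samples. The best estimator needs $\Theta(\epsilon^{-1})$, $\Theta(\epsilon^{-2}/\log(1/\epsilon))$ or $\Theta(\epsilon^{-2})$ samples according to whether $k=1$, $k=2$ or $k\ge3$. The lower bounds allow feedback inputs, and we find the optimal size of an uncertainty set at every confidence level. For almost every system with $n$ states, $p$ outputs and noise in each state and sensor, $k=n\lceil n/p\rceil+n+1$.
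\end{abstract}

\section{Introduction}

A controller designed from data needs both a model and a bound on its error. Under Gaussian noise, error $\epsilon$ costs about $1/\epsilon^2$ samples, whether the state is observed \cite{simchowitz} or hidden \cite{oymak,lee}. Bounded noise can be far more informative, because a sample near the edge of the noise set excludes wrong models outright.

Set-membership estimation (SME) uses this effect by keeping exactly the models that can explain the data. Its probabilistic analysis began with linear regression \cite{bai,akcay}. Li et al.\ \cite{li} proved a sample complexity of $\widetilde{\mathcal O}(1/\epsilon)$ for fully observed linear systems, and Zeng, Yu and Ozay \cite{zeng} showed that this order is optimal. The analysis has been extended to convex noise sets \cite{xu}, to analytic systems \cite{musavi}, and by Yi, Lu and Yu \cite{yi} to bilinear systems. These guarantees all require the exact state.

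Yi, Lu and Yu close their paper by proposing the partially observed linear system, with process and measurement noise, as the next case to analyze. There are algorithms for bounding feasible sets from noisy measurements \cite{cerone,lauricella,miller}. There are also convergence results for regression with random parameter perturbations \cite{kitamura} and for noisy state estimates \cite{lu}. To our knowledge, neither the rate of the exact feasible set of a hidden-state system nor the best rate of any estimator under such noise has been determined.

We determine both. A \emph{parity check} is a filter of the output whose noise involves only finitely many scalar noise entries. Let $k$ be the least number such that checks with at most $k$ entries span the outputs. Under the conditions of Section~\ref{sec:assumptions}, the number of samples needed for accuracy $\epsilon$ has the following exact order.
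\begin{center}
\begin{tabular}{lccc}
\toprule
 & $k=1$ & $k=2$ & $k\ge3$\\
\midrule
SME (Theorem~\ref{thm:sme}) & $1/\epsilon$ & $1/\epsilon^{2}$ & $1/\epsilon^{k}$\\
Best estimator (Theorem~\ref{thm:optimal}) & $1/\epsilon$ & $1/(\epsilon^{2}\log(1/\epsilon))$ & $1/\epsilon^{2}$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:index} evaluates $k$. With noisy sensors and an unknown input matrix, the $1/\epsilon$ rate is lost, for every method, as soon as any process noise reaches the output. For a generic single-output system $k=n^2+n+1$, so SME needs $\epsilon^{-7}$ samples already for two states. No set estimator that covers the truth with probability one can do better.

Several ingredients have earlier sources. Parity relations come from fault detection \cite{chow}, and their least weight is the free distance of a convolutional code \cite{forney}. Our outer bound on the feasible set adapts the block elimination argument of \cite{li,yi}. Our confidence sets test residuals against a random input, as Campi and Weyer do \cite{campi}. The three statistical rates are classical for i.i.d.\ location families \cite{ibragimov,woodroofe}, and Bobkov, Chistyakov and G\"otze \cite{bobkov} showed that three convolutions suffice for finite Fisher information. The main new step is a map that turns the true noise trajectory into an admissible one for a wrong model, by routing the correction around the entries that are near their bounds. It is related in spirit to the configuration-dependent shifts used for hard-core models in statistical mechanics \cite{richthammer,milos}.

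\section{Problem Setup}

\subsection{Partially Observed Linear System Model}

The system is
\begin{equation}\label{eq:system}
x_{t+1}=\bA x_t+\bB u_t+\bE e_t,\qquad y_t=\bC x_t+\bD u_t+\bF e_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$ and noise $e_t\in\mathbb W:=[-1,1]^r$. The noise bounds are absorbed into $\bE$ and $\bF$. We observe $(u_t,y_t)$ for $0\le t<T$. The parameter $\theta=(\bA,\bB,\bC,\bD,\bE,\bF)$ lies in a known compact set $\mathbf\Theta$, on which $\bA$ has spectral radius below one. The true parameter is $\theta_\star$. The main special case has $e_t=(w_t,v_t)$ and
\begin{equation}\label{eq:standard}
x_{t+1}=\bA x_t+\bB u_t+\bE_0w_t,\qquad y_t=\bC x_t+v_{\max}v_t,\qquad v_{\max}>0.
\end{equation}

Let $\zeta$ be the unit delay, and let $u,e,y$ vanish at negative times. Then $y=G_\theta u+H_\theta e$, where
\[
G_\theta=\bD+\zeta\bC(\bI-\zeta\bA)^{-1}\bB,\qquad H_\theta=\bF+\zeta\bC(\bI-\zeta\bA)^{-1}\bE .
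\]
A subscript $\star$ refers to $\theta_\star$, and we write $\Delta G=G_\theta-G_\star$ and $\Delta H=H_\theta-H_\star$. A filter $g=\sum_{j\ge0}g_j\zeta^j$ is \emph{stable} if it is rational with no pole in $|\zeta|\le1$. We use the submultiplicative norm $\|g\|=\sum_j|g_j|$, where $|\cdot|$ sums the absolute values of the entries.

\subsection{Set-membership Identification}

The feasible set is
\[
\mathbb S_T:=\bigl\{\theta\in\mathbf\Theta:\ \text{some }\tilde e\in\mathbb W^T\text{ satisfies }y_t=(G_\theta u+H_\theta\tilde e)_t\text{ for all }t<T\bigr\}.
\]
For $\mathbb S\subseteq\mathbf\Theta$, put $\diam(\mathbb S):=\sup_{\theta,\theta'\in\mathbb S}\|G_\theta-G_{\theta'}\|$. A data-dependent set $\mathbb U$ is \emph{$\delta$-valid} if $\Prob_\theta(\theta\notin\mathbb U)\le\delta$ for every $\theta\in\mathbf\Theta$. In particular, $\mathbb S_T$ is $0$-valid.

\subsection{Assumptions and Definitions}\label{sec:assumptions}

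The first assumption is in force throughout the paper.

\begin{assumption}[Bounded noise]\label{ass:noise}
The $e_t$ are i.i.d.\ with a density that is positive and twice continuously differentiable on $\mathbb W$. There is a stable filter $H^+$ with $H_\star H^+=\bI_p$.
\end{assumption}

Uniform and truncated Gaussian noise qualify. In \eqref{eq:standard}, the constant filter $H^+=[0\ \ \bI_p]^\top/v_{\max}$ always works. The second assumption is used only for upper bounds on diameters.

\begin{assumption}[Identifiability]\label{ass:ident}
There is $L_0<\infty$ with $\|\Delta H\|\le L_0\|\Delta G\|$ for all $\theta\in\mathbf\Theta$.
\end{assumption}

This holds if $H_\star$ is known. It also holds near $\theta_\star$ in any smooth parametrization for which $G$ has an injective derivative. In that case $\|\Delta G\|$ is comparable to the Euclidean parameter error.

\begin{definition}[Experiments]
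An experiment is \emph{admissible} if $u_t$ is a measurable function of $y_0,\dots,y_{t-1}$ and of an observed random seed $\omega$ independent of the noise, and if $\|u_t\|_\infty\le\bar u_t(\omega)$ for every history, where $\sup_t\E\bar u_t^{\,q}<\infty$ for all $q\ge1$. The \emph{Gaussian experiment} uses i.i.d.\ inputs $u_t\sim\mathcal N(0,\bI_m)$ independent of the noise.
\end{definition}

The Gaussian experiment is admissible, as is every adaptive input design of bounded amplitude. In what follows, spans of filters are taken over the field $\R(\zeta)$ of rational functions.

\begin{definition}[Parity checks]
A \emph{check} is a nonzero polynomial row $h$ of the form $h=\lambda H_\star$ with $\lambda$ rational. Its filter $\lambda=hH^+$ is then stable. Its \emph{weight} is its number of nonzero scalar coefficients. For $i=1,\dots,p$, choose a check $h_i=\lambda_iH_\star$ of least weight outside the span of $h_1,\dots,h_{i-1}$, and call this weight $k_i$. Thus $k_1\le\dots\le k_p$. We call $k_p$ the \emph{parity index}.
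\end{definition}

For example, the scalar system $x_{t+1}=ax_t+bu_t+w_t$, $y_t=x_t+v_t$ with $a\ne0$ satisfies
\[
y_{t+1}-ay_t-bu_t=w_t+v_{t+1}-av_t .
\]
The right side is a check of weight three. It is within $\epsilon$ of its maximum with probability of order $\epsilon^3$.

\begin{definition}[Blind direction]
A filter $\Gamma$ with $\|\Gamma\|=1$ is a \emph{$k$-blind direction} if $\lambda_i\Gamma=0$ whenever $k_i<k$, and for every small $\epsilon>0$ some $\theta_\epsilon\in\mathbf\Theta$ has $\Delta G=\epsilon\Gamma$ and $\Delta H=0$.
\end{definition}

If $k_1=k_p$, as for every single-output system, an unknown input gain already gives a $k_p$-blind direction (provided $G_\star\ne0$). Theorem~\ref{thm:index} supplies one for generic multi-output systems.

The constants $c,C>0$ may change from line to line. They may depend on $\mathbf\Theta$, $\theta_\star$, the chosen checks, the noise density and the moment bounds of $\bar u_t$. They do not depend on $T$, $\theta$, the probability levels or the feedback rule.

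\section{Finite Sample Analysis}

We begin with a comparison of norms that holds because the system order is bounded.

\begin{lemma}[Filtered errors]\label{lem:filter}
Let $\lambda$ be a stable row, and let $\Delta$ denote $\Delta G$ or $\Delta H$. There are $N$, $C$ and $\beta<1$, depending on $\lambda$, such that $g=\lambda\Delta$ satisfies $|g_j|\le C\beta^j\max_{s\le N}|g_s|$ for all $j$ and all $\theta\in\mathbf\Theta$. If $\lambda$ lies in the span of $\lambda_1,\dots,\lambda_i$, then $\|\lambda\Delta\|\le C\max_{j\le i}\|\lambda_j\Delta\|$.
\end{lemma}

\begin{proof}
Let $\chi$ be the product of $\det(\bI-\zeta\bA)$, $\det(\bI-\zeta\bA_\star)$ and the least common denominator of $\lambda$. Then $\chi g$ is a polynomial of degree at most some fixed $N$, and its coefficients are at most $C\max_{s\le N}|g_s|$. By compactness, $1/\chi$ is uniformly bounded on a disc of radius $1/\beta>1$. Cauchy's estimate gives the first claim.

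For the second, write $q\lambda=\sum_{j\le i}q_j\lambda_j$ with fixed polynomials and $q\ne0$. Then $\|qg\|\le C\max_{j\le i}\|\lambda_j\Delta\|$. Division of power series expresses $g_0,\dots,g_N$ as fixed linear combinations of finitely many coefficients of $qg$. The first claim now gives $\|g\|\le C\|qg\|$.
\end{proof}

The next lemma gives the dual meaning of the weights. A \emph{site} is a pair in $\mathbb Z\times\{1,\dots,r\}$, that is, the position of one scalar noise entry. We identify finitely supported sequences $\mathbb Z\to\R^r$ with Laurent polynomial columns.

\begin{lemma}[Rerouting]\label{lem:reroute}
For $i=1,\dots,p$ there are a stable row $\mu_i$ in the span of $\lambda_1,\dots,\lambda_i$, a polynomial column $b_i$, and a finite set $\Xi_i$ of finitely supported sequences, such that
\begin{enumerate}
\item[(a)] $\sum_iH_\star b_i\mu_i=\bI_p$;
\item[(b)] $H_\star\xi=H_\star b_i\ne0$ for every $\xi\in\Xi_i$;
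\item[(c)] every set of fewer than $k_i$ sites is disjoint from the support of some $\xi\in\Xi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P_i$ be the $\R[\zeta]$-module of polynomial rows in the span of $h_1,\dots,h_i$, with $\mathcal P_0=0$. The quotients $\mathcal P_i/\mathcal P_{i-1}$ and $\R[\zeta]^{1\times r}/\mathcal P_p$ are finitely generated and torsion-free, hence free. So $\R[\zeta]^{1\times r}$ has a basis $\tilde h_1,\dots,\tilde h_r$ whose first $i$ members generate $\mathcal P_i$ for each $i\le p$. Let $b_j$ be the dual polynomial columns, and put $\mu_i=\tilde h_iH^+$ for $i\le p$. Then $\mu_i$ lies in the required span, $\mu_iH_\star=\tilde h_i$, and $\mu_iH_\star b_j=\mathbf 1_{\{i=j\}}$. The $p\times p$ matrices with rows $\mu_i$ and with columns $H_\star b_j$ are therefore inverse to each other. This proves (a) and $H_\star b_i\ne0$. A check $h$ of weight below $k_i$ lies in $\mathcal P_{i-1}$, so it satisfies $hb_i=0$.

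Fix $i$, and let $\mathcal K$ be the real vector space of finitely supported $\nu$ with $H_\star\nu=0$. We claim that for each set $S$ of fewer than $k_i$ sites, some $\xi_S\in b_i+\mathcal K$ vanishes on $S$. Otherwise, some linear functional of the entries in $S$ vanishes on $\mathcal K$ but not on $b_i$. Write it as $\nu\mapsto(h\nu)_{t_0}$, with $t_0$ large and $h$ a polynomial row with at most $|S|$ nonzero coefficients. Since $\mathcal K$ is shift invariant, $h\nu=0$ for all $\nu\in\mathcal K$. Since $\mathcal K$ spans the kernel of $H_\star$ over $\R(\zeta)$, the row $h$ is a check. Hence $hb_i=0$, a contradiction.

It remains to select finitely many $\xi_S$. Define increasing finite sets by $W_0=\emptyset$ and
\[
W_{j+1}=\bigcup\{\supp\xi_S:\ S\subseteq W_j,\ |S|<k_i\},
\]
and let $\Xi_i=\{\xi_S:S\subseteq W_{k_i-1},\ |S|<k_i\}$. If $|S|<k_i$, then $S\cap W_j=S\cap W_{j+1}$ for some $j<k_i$. The sequence $\xi_{S\cap W_j}\in\Xi_i$ is supported in $W_{j+1}$ and vanishes on $S\cap W_{j+1}$, so it vanishes on $S$.
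\end{proof}

Rerouting yields all of our lower bounds through the following lemma. Put $\iota_1(\epsilon)=\epsilon$, $\iota_2(\epsilon)=\epsilon^2\log(1/\epsilon)$ and $\iota_k(\epsilon)=\epsilon^2$ for $k\ge3$, with $\iota_k(0)=0$.

\begin{lemma}[Noise transport]\label{lem:transport}
Consider an admissible experiment and numbers $0\le\epsilon_1\le\dots\le\epsilon_p\le1/2$. Let $\mathbb B$ be the set of $\theta\in\mathbf\Theta$ with $\|\lambda_i\Delta G\|+\|\lambda_i\Delta H\|\le\epsilon_i$ for all $i$. There is an event $\mathcal G$ with
\[
\Prob_\star(\mathcal G^c)\le C\sum\nolimits_i\bigl(T\epsilon_i^{k_i}+\epsilon_i\bigr)
\]
that has the following properties.
\begin{enumerate}
\item[(a)] On $\mathcal G$ we have $\mathbb B\subseteq\mathbb S_T$.
\item[(b)] Let $\theta\in\mathbb B$ have $\Delta H=0$, and put $\mathcal I=\sum_i(T\iota_{k_i}(\epsilon_i)+\epsilon_i)$. For every event $\mathcal A$ determined by the data and every $z>0$,
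\[
\Prob_\star(\mathcal A)\le\exp(z)\,\Prob_\theta(\mathcal A)+\Prob_\star(\mathcal G^c)+C(\mathcal I+\sqrt{\mathcal I})/z .
\]
\end{enumerate}
\end{lemma}

\noindent\textit{Proof Sketch.}
We expand the output discrepancy of the two models in time shifts of the $H_\star b_i$. Each term can be absorbed into the noise along any route in $\Xi_i$, and we weight each route by the room left at its sites. All routes are blocked only if $k_i$ nearby sites are close to their bounds. Otherwise a fixed point argument gives an admissible noise for $\theta$. The Jacobian of the map controls the likelihood ratio. Its first-order term is centered even under feedback, because a route leaves all earlier outputs unchanged. Section~\ref{app:transport} contains the full proof.

\medskip
Our first theorem describes the shape of the feasible set. Its width, as seen through $\lambda_i$, is $T^{-1/k_i}$.

\begin{theorem}[Exact rate of SME]\label{thm:sme}
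Let $T\ge1$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] In any admissible experiment, $\mathbb S_T$ contains every $\theta\in\mathbf\Theta$ such that
\[
\|\lambda_i\Delta G\|+\|\lambda_i\Delta H\|\le c\,\eta\,T^{-1/k_i}\qquad(i=1,\dots,p).
\]
In particular, if a $k$-blind direction exists, then $\diam(\mathbb S_T)\ge c\,\eta\,T^{-1/k}$.
\item[(b)] In the Gaussian experiment, for any fixed $\kappa>0$, every $\theta\in\mathbb S_T$ satisfies
\[
\|\lambda_i\Delta G\|-\kappa\|\lambda_i\Delta H\|\le C_\kappa\bigl(\log(2/\eta)/T\bigr)^{1/k_i}\qquad(i=1,\dots,p).
\]
\item[(c)] In the Gaussian experiment, under Assumption~\ref{ass:ident}, $\diam(\mathbb S_T)\le C(\log(2/\eta)/T)^{1/k_p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:transport}(a) with $\epsilon_i=c\eta T^{-1/k_i}$. Then $\Prob_\star(\mathcal G^c)\le\eta$ for small $c$. Given a $k$-blind direction, $\mathbb B$ contains both $\theta_\star$ and $\theta_\epsilon$ for $\epsilon$ a small multiple of $\eta T^{-1/k}$.

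For (b), apply Lemma~\ref{lem:elim} of the Appendix to each $i$ with $\tau=(C'\log(2/\eta)/T)^{1/k_i}$. For large $C'$, each failure probability is at most $\eta/p$. If $\tau>1$, the claim holds because $\|\lambda_i\Delta G\|$ is bounded on $\mathbf\Theta$.

For (c), boundedness again lets us assume $\log(2/\eta)\le T$. The $\lambda_i$ span all rows of length $p$, so Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:span}
\|\Delta G\|\le C\max\nolimits_i\|\lambda_i\Delta G\| .
\end{equation}
By (b) and Assumption~\ref{ass:ident}, the right side is at most $C\kappa L_0\|\Delta G\|+CC_\kappa(\log(2/\eta)/T)^{1/k_p}$ on $\mathbb S_T$, with $C$ independent of $\kappa$. Choose $\kappa$ so that $C\kappa L_0\le1/2$.
\end{proof}

We next ask what any method can achieve. For $T\ge3$ and $\delta\in[0,1/16]$, with $\log(1/0)=\infty$, define
\[
\mathcal R_k(T,\delta):=
\begin{cases}
1/T,&k=1,\\[2pt]
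\min\bigl\{T^{-1/2},\ \sqrt{\log(1/\delta)/(T\log T)}\,\bigr\},&k=2,\\[2pt]
\min\bigl\{T^{-1/k},\ \sqrt{\log(1/\delta)/T}\,\bigr\},&k\ge3.
\end{cases}
\]

\begin{theorem}[Optimal uncertainty sets]\label{thm:optimal}
Let $T\ge3$ and $\delta\in[0,1/16]$.
\begin{enumerate}
\item[(a)] Suppose that a $k$-blind direction exists. In every admissible experiment, every $\delta$-valid set $\mathbb U$ satisfies $\Prob_\star\bigl(\diam(\mathbb U)\ge c\,\mathcal R_k(T,\delta)\bigr)\ge1/2$.
\item[(b)] Suppose that Assumption~\ref{ass:ident} holds. In the Gaussian experiment there is a $\delta$-valid set $\mathbb U_T\subseteq\mathbb S_T$ such that $\Prob_\star\bigl(\diam(\mathbb U_T)\le C_\eta\mathcal R_{k_p}(T,\delta)\bigr)\ge1-\eta$ for every $\eta\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\epsilon=c_0\mathcal R_k(T,\delta)$ with $c_0$ small. Apply Lemma~\ref{lem:transport}(b) to $\theta_\epsilon$ and $\mathcal A=\{\theta_\epsilon\notin\mathbb U\}$. Take $\epsilon_i=0$ if $k_i<k$, and $\epsilon_i=\epsilon\max\{1,\|\lambda_1\|,\dots,\|\lambda_p\|\}$ otherwise. Since $\epsilon\le c_0T^{-1/k}$, we have $\Prob_\star(\mathcal G^c)\le Cc_0$.

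Suppose that $\delta>0$, and put $L=\log(1/\delta)>1$. Then $\mathcal I\le C(T\iota_k(\epsilon)+\epsilon)\le Cc_0L$. For $k=2$ this uses $\mathcal R_2\ge1/T$, which gives $\log(1/\epsilon)\le\log(1/c_0)+\log T$. Taking $z=L/2$, we obtain
\[
\Prob_\star(\theta_\epsilon\notin\mathbb U)\le\sqrt\delta+C\sqrt{c_0}\le3/8
\]
for small $c_0$. For $\delta=0$, the same bound follows by letting $z\to\infty$. Thus $\mathbb U$ contains both $\theta_\star$ and $\theta_\epsilon$ with probability at least $1-1/16-3/8>1/2$, and then its diameter is at least $\epsilon$.

For (b), take $\mathbb U_T=\mathbb S_T$ if $\delta=0$, and otherwise take the set of Lemma~\ref{lem:tests}. Theorem~\ref{thm:sme}(c) gives the term $T^{-1/k_p}$, and Lemma~\ref{lem:tests} gives the other term of the minimum.
\end{proof}

The theorem also settles point estimation. The proof of (a) uses validity only at $\theta_\star$ and $\theta_\epsilon$. Applied to a ball around an estimate, it shows that no estimator has error $o(\mathcal R_k(T,1/16))$ with probability $15/16$ at both points. Conversely, any point of $\mathbb U_T$ attains the rate in (b). Under Assumption~\ref{ass:ident} and given a $k_p$-blind direction, we have therefore proved the table in the Introduction, with $k=k_p$. For $k_p\ge3$, SME is rate optimal only when $\log(1/\delta)$ is of order $T^{1-2/k_p}$ or larger.

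It remains to compute the parity index.

\begin{theorem}[Parity index]\label{thm:index}
Consider \eqref{eq:standard}, and suppose that $\mathbf\Theta$ contains all small perturbations of $\bB_\star$ with the other matrices held fixed.
\begin{enumerate}
\item[(a)] If $\bC_\star(\bI-\zeta\bA_\star)^{-1}\bE_0=0$, then $k_p=1$. Otherwise a $2$-blind direction exists.
\item[(b)] Let $\bE_0=w_{\max}\bI_n$ with $w_{\max}>0$. For Lebesgue almost every $(\bA_\star,\bC_\star)$, we have $k_p=n\lceil n/p\rceil+n+1$, and a $k_p$-blind direction exists.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the stars. Scaling a column of $H$ does not change any weight, so assume $v_{\max}=w_{\max}=1$. The last $p$ entries of a check $h=\lambda H$ then form $\lambda\ne0$.

In (a), the first case has $H=[0\ \ \bI_p]$. In the second case, choose a column $b$ of $\bE_0$ with $\bC(\bI-\zeta\bA)^{-1}b\ne0$. A check of weight one has no nonzero process noise coefficient, so its filter annihilates $\zeta\bC(\bI-\zeta\bA)^{-1}b$. Adding multiples of $b$ to the first column of $\bB$ gives a $2$-blind direction.

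For (b), let $\nu=\lceil n/p\rceil$, $\bP=\left[\begin{smallmatrix}\bI_n\\0\end{smallmatrix}\right]$ and $\bM=\left[\begin{smallmatrix}\bA\\\bC\end{smallmatrix}\right]$. The row space of $H$ is the left kernel of $\bP-\zeta\bM$. Hence a nonzero polynomial row $h=\sum_sh^{(s)}\zeta^s$ is a check exactly when
\begin{equation}\label{eq:pencil}
h^{(s)}\bP=h^{(s-1)}\bM\qquad\text{for all }s\in\mathbb Z .
\end{equation}
Let $\mathcal D_j$ be the real vector space of solutions of degree at most $j$. Its members correspond to filters $\lambda=\sum_{s\le j}\lambda^{(s)}\zeta^s$ with $\sum_s\lambda^{(s)}\bC\bA^{j-s}=0$. For almost every $\bM$, the matrix with block rows $\bC,\dots,\bC\bA^j$ has full rank for every $j$. Thus $\dim\mathcal D_j=\max\{p(j+1)-n,0\}$.

\emph{Upper bound.} Since $h^{(0)}\bP=0$, the space $\mathcal D_\nu$ has codimension $n\nu+n$ in a coordinate space of dimension $n\nu+p(\nu+1)$. Its reduced echelon basis therefore has weights at most $n\nu+n+1$. The rows of $\bC,\dots,\bC\bA^{\nu-1}$ span $\R^n$, so $\lambda^{(0)}$ takes every value on $\mathcal D_\nu$. Hence $\mathcal D_\nu$ has rank $p$ over $\R(\zeta)$, and $k_p\le n\nu+n+1$.

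\emph{Lower bound.} Let $\mathcal V(h)$ be the real span of the rows $h^{(s)}$. We use two facts.

First, for almost every $\bM$, each check has weight at least $n\dim\mathcal V(h)+1$. To see this, fix a support of size $w$ and an integer $j$. Consider the pairs $(h,\bM)$ satisfying \eqref{eq:pencil} in which $h$ has this support, its first nonzero entry is $1$, and $\dim\mathcal V(h)=j$. For fixed $h$, \eqref{eq:pencil} prescribes $\bM$ on $\mathcal V(h)$, which imposes $nj$ independent linear conditions. The pairs thus form a semialgebraic set of dimension at most $(w-1)+n(n+p)-nj$. If $w\le nj$, its projection to the space of $\bM$ has measure zero. There are only countably many supports.

Second, if $h$ is a check and $\dim\mathcal V(h)=j$, then some check $h'\in\mathcal D_{j-1}$ has $\mathcal V(h')\subseteq\mathcal V(h)$. Indeed, \eqref{eq:pencil} gives $\mathcal V(h)\bP=\mathcal V(h)\bM$. This space has dimension at most $j-1$, because $\bP$ annihilates the lowest nonzero coefficient of $h$. Polynomials of degree below $j$ with coefficients in $\mathcal V(h)$ form a space of dimension $j^2$. Multiplication by $\bP-\zeta\bM$ maps it into a space of dimension at most $(j+1)(j-1)$, so it has a kernel. In particular $\mathcal D_{j-1}\ne0$, so $pj>n$. Every check therefore has $\dim\mathcal V(h)\ge\nu$.

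Now let $h=\lambda H$ be any check of weight at most $n\nu+n$. The two facts give $\dim\mathcal V(h)=\nu$, and then $\mathcal V(h)=\mathcal V(h')$ for some $h'\in\mathcal D_{\nu-1}$. So $\mathcal V(h)\bP$ lies in the fixed space $\mathcal V_0:=\sum_{h'\in\mathcal D_{\nu-1}}\mathcal V(h')\bP$, and
\[
\dim\mathcal V_0\le(\nu-1)\dim\mathcal D_{\nu-1}=(\nu-1)(p\nu-n)\le(\nu-1)p<n .
\]
Choose $b\ne0$ with $\mathcal V_0b=0$. For every such $h$ we get $\lambda\,\zeta\bC(\bI-\zeta\bA)^{-1}b=h\bP b=0$, whereas $\bC(\bI-\zeta\bA)^{-1}b\ne0$ by observability. These checks therefore have rank below $p$, so $k_p=n\nu+n+1$. Perturbing the first column of $\bB$ along $b$ gives a $k_p$-blind direction.
\end{proof}

\section{Examples}

\paragraph{One noise source per output.} If $r=p$, every coordinate row is a check, so $k_p=1$. This covers fully observed systems (take $y_t=x_{t+1}$), where we recover the rate in $T$ of \cite{li,zeng}. It also covers output-error models and ARMAX models with minimum-phase noise. A hidden state alone thus does not destroy the $1/\epsilon$ rate.

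\paragraph{Noisy state measurements.} In \eqref{eq:standard}, let $\bC=\bI_n$ and $\bE_0=w_{\max}\bI_n$ be known. Up to column scaling, the checks are $[\zeta\alpha\ \ \alpha(\bI-\zeta\bA_\star)]$ for nonzero polynomial rows $\alpha$. If $\bA_\star=0$, all $k_i$ equal $2$, so the logarithmic case does occur. Suppose instead that all minors of $\bA_\star$ are nonzero. The top coefficient $a$ of $\alpha$ and the row $a\bA_\star$ together have at least $n+1$ nonzero entries, and the lowest coefficient contributes one more in the second block. Coordinate rows attain this bound, so all $k_i$ equal $n+2$. The identity $(\bI-\zeta\bA)\Delta G=\zeta(\Delta\bB+\Delta\bA\,G_\star)$ gives Assumption~\ref{ass:ident} when $(\bA_\star,\bB_\star)$ is controllable.

\paragraph{Small inputs.} The upper bounds need inputs that are occasionally large. Let $y_t=\theta(u_t+w_t)+v_t$ with $|u_t|\le1$ and $\theta_\star>0$. Every $\theta>\theta_\star$ explains the data with $\tilde w_t=(\theta_\star w_t-(\theta-\theta_\star)u_t)/\theta\in[-1,1]$, so SME does not converge at all.

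\section{Conclusion}

For partially observed linear systems, the value of a hard noise bound is set by the parity index. The $1/\epsilon$ sample complexity survives at index one. For a generic system with both process and sensor noise, the optimal sample complexity is $1/\epsilon^2$, and coverage with probability one raises its exponent to $n\lceil n/p\rceil+n+1$.

Our results concern stable systems with noise in a box, and the constants are not explicit in the dimensions or the noise bounds. For model classes without a $k_p$-blind direction, the inclusions of Theorem~\ref{thm:sme} still hold, but the diameter bounds need not match. The set $\mathbb U_T$ requires no knowledge of $\theta_\star$, except that gaining the factor $\sqrt{\log T}$ at index two uses the true checks. Whether that gain can be made adaptive is left open.

\section{Appendix}

\subsection{Lemma~\ref{lem:transport}: Noise transport}\label{app:transport}

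\begin{proof}[Proof of Lemma~\ref{lem:transport}]
We construct all objects for a fixed seed $\omega$, and average over $\omega$ in the probability and moment bounds. If $\epsilon_i=0$, Lemma~\ref{lem:filter} gives $\mu_i\Delta G=0$ and $\mu_i\Delta H=0$ on $\mathbb B$. We omit such indices $i$.

\emph{Step 1: local vector fields.} Choose $\ell\ge1$ so that all $b_i$ and all members of the $\Xi_i$ are supported at times in $[-\ell,\ell]$. For $0\le t<T$, put $\Xi_{t,i}=\zeta^t\Xi_i$ if $t\ge\ell$, and $\Xi_{t,i}=\{\zeta^tb_i\}$ if $t<\ell$. Regard the noise $e$ as a point of the cube $\mathbb K=\mathbb W^{T+\ell}$, with density $\pi$. For a site $\alpha$ and a route $\xi\in\Xi_{t,i}$, define
\[
d_\alpha(e)=1-|e_\alpha|,\qquad d_\xi(e)=\min_{\alpha\in\supp\xi}d_\alpha(e),\qquad \varrho_{t,i}(e)=\sum_{\xi\in\Xi_{t,i}}d_\xi(e).
\]
If $\varrho_{t,i}\le s$, every route contains a site with $d_\alpha\le s$. For $t\ge\ell$, Lemma~\ref{lem:reroute}(c) forces at least $k_i$ such sites within time $\ell$ of $t$. The density of $e_t$ is bounded, so for all $s>0$,
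\begin{equation}\label{eq:tail}
\Prob(\varrho_{t,i}\le s)\le Cs^{k_i}\quad(t\ge\ell),\qquad \Prob(\varrho_{t,i}\le s)\le Cs\quad(t<\ell).
\end{equation}

For $\theta\in\mathbb B$ and an input sequence with $\|u_t\|_\infty\le\bar u_t$, let $a_{t,i}(e)=(\mu_i\Delta G\,u+\mu_i\Delta H\,e)_t$. By Lemma~\ref{lem:filter} and the ordering of the $\epsilon_i$, there is $\beta<1$ with
\[
|a_{t,i}|\le C\epsilon_iU_t,\qquad U_t:=1+\sum\nolimits_{j=0}^t\beta^j\bar u_{t-j}.
\]
The $U_t$ depend only on $\omega$, and each of their moments is bounded uniformly in $t$. For a constant $K\ge1$, put $\tau_{t,i}=K\epsilon_iU_t$ and
\[
X_{t,i}(e)=\sum_{\xi\in\Xi_{t,i}}\phi_\xi(e)\,\xi,\qquad
\phi_\xi=\frac{d_\xi}{\max\{\varrho_{t,i},\tau_{t,i}\}},\qquad
V(e)=\sum_{t,i}a_{t,i}(e)X_{t,i}(e).
\]
The field $X_{t,i}$ reads and moves only sites within time $\ell$ of $t$. It is Lipschitz, and it is smooth outside finitely many hyperplanes that depend only on $\omega$. Directly from its definition,
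\begin{equation}\label{eq:Xbounds}
|X_{t,i}|\le C,\qquad |(X_{t,i})_\alpha|\le\frac{Cd_\alpha}{\tau_{t,i}},\qquad |DX_{t,i}|\le\frac{C}{\max\{\varrho_{t,i},\tau_{t,i}\}},
\end{equation}
with $C$ independent of $K$. Each site meets boundedly many of these fields. We can therefore fix $K$ so large that
\begin{equation}\label{eq:Vbounds}
|V_\alpha|\le d_\alpha/2\ \text{ for all }\alpha,\qquad \Bigl\|\sum\nolimits_{t,i}a_{t,i}DX_{t,i}\Bigr\|_{\mathrm{op}}\le1/2 .
\end{equation}
Suppose that $\varrho_{t,i}(e)\ge\tau_{t,i}$ for all $t,i$. Then each $X_{t,i}(e)$ is a convex combination of routes, so $H_\star X_{t,i}(e)=\zeta^tH_\star b_i$. Lemma~\ref{lem:reroute}(a) and causality give
\begin{equation}\label{eq:match}
H_\star V(e)=\Delta G\,u+\Delta H\,e\qquad\text{at times }0,\dots,T-1 .
\end{equation}
Define $\mathcal G=\{\varrho_{t,i}(e)>2\tau_{t,i}\text{ for all }t,i\}$. This event does not depend on $\theta$. The bound on $\Prob_\star(\mathcal G^c)$ follows from \eqref{eq:tail}, a union bound and the moments of $U_t$.

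\emph{Step 2: proof of (a).} Let $e\in\mathcal G$ be the true noise and $u$ the realized input. Let $\Pi$ clip each coordinate to $[-1,1]$. By Brouwer's theorem, some $e'\in\mathbb K$ satisfies $e'=\Pi(e-V(e'))$. If $|e'_\alpha|=1$, then $V_\alpha(e')=0$ by \eqref{eq:Vbounds}, so clipping does not alter that coordinate. Hence $e=e'+V(e')$. This gives $d_\alpha(e)\le\frac32d_\alpha(e')$, and so $\varrho_{t,i}(e')>\tau_{t,i}$ for all $t,i$. By \eqref{eq:match} at $e'$,
\[
y=G_\star u+H_\star e'+H_\star V(e')=G_\theta u+H_\theta e'
\]
at all observed times. Thus $\theta\in\mathbb S_T$.

\emph{Step 3: change of measure.} From now on $\Delta H=0$, so $a_{t,i}$ is a function of $u_0,\dots,u_t$ alone. For a fixed input sequence, \eqref{eq:Vbounds} shows that $\Psi(e):=e-V(e)$ is an injective Lipschitz map of $\mathbb K$ into itself. Define
\[
\Lambda(e)=\frac{\pi(\Psi(e))}{\pi(e)}\det(\bI-DV(e)),
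\]
where the derivative is taken with the input frozen and is then evaluated at the realized input.

The linear map $\mathsf H:e\mapsto(H_\star e)_{t<T}$ is onto by Assumption~\ref{ass:noise}. Hence $\mathsf He$ has density $q(s)=\int_{\{\mathsf He=s\}}\pi$, for a suitably normalized Lebesgue measure on the parallel fibers. Since $u_t$ depends only on earlier outputs, $y\mapsto y-G_\theta u(y)$ is a triangular shear and preserves Lebesgue measure. So $y$ has density $q(y-G_\theta u(y))$ under $\Prob_\theta$, and likewise under $\Prob_\star$.

Fix $y$, and with it $u$. On the relatively open set $\mathcal G$, \eqref{eq:match} says that $\mathsf HV=\Delta G\,u$ is constant. Thus $\Psi$ maps $\mathcal G\cap\{\mathsf He=y-G_\star u\}$ injectively into $\{\mathsf He=y-G_\theta u\}$. Moreover, $DV$ has its range in $\ker\mathsf H$ on $\mathcal G$, so the Jacobian of this map between fibers is $\det(\bI-DV)$. For almost every $y$, the exceptional hyperplanes are null in the first fiber, and a change of variables gives
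\[
\int_{\{\mathsf He=y-G_\star u\}}\mathbf 1_{\mathcal G}\,\Lambda\,\pi\le q(y-G_\theta u).
\]
Integration over $\mathcal A$ yields $\E_\star[\mathbf 1_{\mathcal A\cap\mathcal G}\Lambda]\le\Prob_\theta(\mathcal A)$. Therefore
\begin{equation}\label{eq:com}
\Prob_\star(\mathcal A)\le\exp(z)\,\Prob_\theta(\mathcal A)+\Prob_\star(\mathcal G^c)+\Prob_\star(-\log\Lambda>z).
\end{equation}

\emph{Step 4: the size of $\log\Lambda$.} If $\|M\|_{\mathrm{op}}\le1/2$, the series for the logarithm gives $-\log\det(\bI-M)\le\operatorname{tr}M+\|M\|_F^2$. The Hessian of $\log\pi$ is block diagonal with bounded blocks. Taylor's formula, \eqref{eq:Xbounds} and the bounded overlap of the fields therefore give
\[
-\log\Lambda\le\sum_{t,i}S_{t,i}+C\sum_{t,i}Y_{t,i}^2,\qquad
S_{t,i}:=a_{t,i}\frac{\operatorname{div}(\pi X_{t,i})}{\pi},\qquad
Y_{t,i}:=\frac{\epsilon_iU_t}{\max\{\varrho_{t,i},\epsilon_i\}} .
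\]
Here we used $\tau_{t,i}\ge\epsilon_i$ and $\max\{\varrho_{t,i},\epsilon_i\}\le C$. For the same reasons, $|S_{t,i}|\le CY_{t,i}$. The identity $\E\max\{\varrho,\epsilon\}^{-2}=\int_\epsilon^\infty2s^{-3}\Prob(\varrho\le s)\,ds$, together with \eqref{eq:tail} and the independence of $\omega$ and $e$, gives $\sum_{t,i}\E Y_{t,i}^2\le C\mathcal I$.

It remains to control $\sum S_{t,i}$. We have $\operatorname{div}(\pi X_{t,i})=\sum_{\xi\in\Xi_{t,i}}\partial_\xi(\pi\phi_\xi)$, where $\partial_\xi$ is the directional derivative. Moving $e$ along $\xi$ changes $H_\star e$ only from time $t$ on, because $H_\star\xi=\zeta^tH_\star b_i$. Even in closed loop, it therefore leaves $y_0,\dots,y_{t-1}$, $u_0,\dots,u_t$ and $a_{t,i}$ unchanged. It also fixes the noise before time $t-\ell$. The function $\phi_\xi$ vanishes at both ends of every chord of $\mathbb K$ parallel to $\xi$. Integrating along these chords gives
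\[
\E_\star[S_{t,i}\mid\omega,\ (e_s)_{s<t-\ell}]=0 .
\]
Since $S_{t,i}$ is a function of $\omega$ and $(e_s)_{s\le t+\ell}$, terms whose times differ by more than $2\ell$ are orthogonal. Hence $\E_\star(\sum S_{t,i})^2\le C\mathcal I$. Markov's inequality now gives $\Prob_\star(-\log\Lambda>z)\le C(\sqrt{\mathcal I}+\mathcal I)/z$, and (b) follows from \eqref{eq:com}.
\end{proof}

\subsection{Lemma~\ref{lem:elim}: Elimination by one check}

Define the slack of $h_i$ by $\sigma_t:=\|h_i\|-(h_ie)_t\ge0$. The noise density is bounded below, and $\sigma_t$ is small when $k_i$ specified entries are near the appropriate endpoints. Thus
\begin{equation}\label{eq:slack}
\Prob(\sigma_t\le\tau)\ge c\,\tau^{k_i}\qquad(0<\tau\le1,\ t\ge\deg h_i).
\end{equation}

\begin{lemma}[Elimination by one check]\label{lem:elim}
Consider the Gaussian experiment, and fix $i$ and $\kappa>0$. For $\tau\in(0,1]$, with probability at least $1-C_\kappa\exp(-T\tau^{k_i}/C_\kappa)$, every $\theta\in\mathbb S_T$ satisfies $\|\lambda_i\Delta G\|\le\kappa(\|\lambda_i\Delta H\|+\tau)$.
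\end{lemma}

\begin{proof}
Write $g=\lambda_i\Delta G$. If $\theta$ is feasible with noise $\tilde e$, then $h_ie-gu=(h_i+\lambda_i\Delta H)\tilde e$ at the observed times. Hence
\begin{equation}\label{eq:feasible}
-(gu)_t\le\sigma_t+\|\lambda_i\Delta H\|\qquad(t<T).
\end{equation}
Lemma~\ref{lem:filter} gives $|g_j|\le C_1\beta^j\|g\|$. Choose $J>\deg h_i$ with $\sum_{j\ge J}C_1\beta^j\le1/2$. By enlarging $C_\kappa$ we may assume $T\ge J$. Put $Q_t=\sum_{j\ge J}C_1\beta^j\|u_{t-j}\|_\infty$. By a Chernoff bound, $\sum_{t<T}Q_t\le\sum_{t<T}\|u_t\|_\infty\le C_2T$ with probability at least $1-\exp(-T)$.

Split time into $\lfloor T/J\rfloor\ge T/(2J)$ blocks of length $J$. Call the block ending at $t$ \emph{quiet} if $Q_t\le4JC_2$. This is decided by the earlier blocks. On the event above, at least $T/(4J)$ blocks are quiet.

Let $M=2(1/\kappa+4JC_2)$. For a sign pattern $\varsigma\in\{\pm1\}^{J\times m}$, say that the block ending at $t$ \emph{succeeds} if $\sigma_t\le\tau$ and $\varsigma_{j,a}u_{t-j}[a]\ge M$ for all $0\le j<J$ and $a\le m$. Success is independent of the earlier blocks, and by \eqref{eq:slack} it has probability at least $c_\kappa\tau^{k_i}$. So every sign pattern has a quiet successful block, except with probability
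\[
\exp(-T)+2^{Jm}(1-c_\kappa\tau^{k_i})^{T/(4J)} .
\]
Given $\theta\in\mathbb S_T$, take the pattern opposite to the signs of $g_0,\dots,g_{J-1}$. At the end of its block, $-(gu)_t\ge(M/2-Q_t)\|g\|\ge\|g\|/\kappa$. Now apply \eqref{eq:feasible}.
\end{proof}

\subsection{Lemma~\ref{lem:tests}: Residual tests}

Let $s^\theta=y-G_\theta u$ be the residual of $\theta$. The $p$ \emph{linear scores} are $\psi^\theta_t=s^\theta_t[a]$ for $a\le p$. When $k_p=2$ we also use the $p$ \emph{barrier scores}
\[
\psi_t^\theta=1\big/\max\bigl\{\tau/2,\ \|h_i\|+\tau-(\lambda_is^\theta)_t\bigr\},\qquad\tau=T^{-1/8},\quad i\le p .
\]
Choose $N$ to satisfy Lemma~\ref{lem:filter} for the coordinate rows, for which $2n$ suffices, and also for the $\lambda_i$ if barrier scores are used. Put $z=\sqrt{2\log(4pm(N+1)/\delta)}$. Let $\mathbb U_T$ consist of those $\theta\in\mathbb S_T$ for which every score satisfies
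\begin{equation}\label{eq:test}
\Bigl\|\sum\nolimits_{t<T}\psi^\theta_tu_{t-j}\Bigr\|_\infty\le z\|\psi^\theta\|_2\qquad(0\le j\le N).
\end{equation}

\begin{lemma}[Residual tests]\label{lem:tests}
Consider the Gaussian experiment under Assumption~\ref{ass:ident}, with $T\ge3$ and $\delta\in(0,1/16]$. The set $\mathbb U_T$ is $\delta$-valid. With probability at least $1-\eta$, its diameter is at most $C_\eta\sqrt{\log(1/\delta)/T}$, and at most $C_\eta\sqrt{\log(1/\delta)/(T\log T)}$ if $k_p=2$.
\end{lemma}

\begin{proof}
Under $\Prob_\theta$, the residual $s^\theta=H_\theta e$ is independent of $u$. Given $e$, each entry of the sum in \eqref{eq:test} is a centered Gaussian of variance at most $\|\psi^\theta\|_2^2$. A union bound over at most $2pm(N+1)$ entries proves validity.

We now work under $\Prob_\star$. All $O_P$ and $o_P$ terms below are uniform in $\theta$ and $\delta$. Bounded values of $T$ are covered by enlarging $C_\eta$. Note that $1\le z\le C\sqrt{\log(1/\delta)}$.

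Let $\nu_t\in[0,\bar\nu]$ be weights independent of $u$. For $j\le N$ and $l\ge0$, put
\[
M_{jl}=\sum\nolimits_t\nu_tu_{t-j}u_{t-l}^\top-\mathbf 1_{\{j=l\}}\Bigl(\sum\nolimits_t\nu_t\Bigr)\bI_m .
\]
The centered summands are uncorrelated, and the times $t<j$ contribute at most $C\bar\nu$. So $\E|M_{jl}|\le C\bar\nu\sqrt T$. For $g=\lambda\Delta G$ with $\lambda$ fixed, Lemma~\ref{lem:filter} bounds $|\sum_lM_{jl}g_l^\top|$ by $C\|g\|\sum_l\beta^l|M_{jl}|$. Hence
\begin{equation}\label{eq:lln}
\sum\nolimits_t\nu_t(gu)_tu_{t-j}=\Bigl(\sum\nolimits_t\nu_t\Bigr)g_j^\top+\|g\|\,O_P(\bar\nu\sqrt T).
\end{equation}

For a linear score, $\psi^\theta=\psi^{\theta_\star}-gu$, where $g$ is a row of $\Delta G$. The sequence $\psi^{\theta_\star}$ is bounded and independent of $u$, and $\|g\|$ is bounded on $\mathbf\Theta$. Thus $\|\psi^\theta\|_2=O_P(\sqrt T)$, and by \eqref{eq:lln} the sum in \eqref{eq:test} is $-Tg_j^\top+O_P(\sqrt T)$. Lemma~\ref{lem:filter} gives $\|\Delta G\|=O_P(z/\sqrt T)$ on $\mathbb U_T$.

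For a barrier score, let $g=\lambda_i\Delta G$, $\psi_t=1/(\sigma_t+\tau)$ and $W=\sum_t\psi_t^2$. Since $k_i\le2$, \eqref{eq:slack} gives, for $t\ge\deg h_i$,
\[
\E\psi_t^2=\int_0^\infty\frac{2\,\Prob(\sigma_t\le s)}{(s+\tau)^3}\,ds\ge c\log T .
\]
The $\psi_t$ have a bounded range of dependence, so $\operatorname{Var}W\le CT\tau^{-4}=CT^{3/2}$. Thus $W\ge cT\log T$ with probability tending to one. By Theorem~\ref{thm:sme}(c) and $\max_t\|u_t\|_\infty=O_P(\sqrt{\log T})$,
\[
\gamma:=\sup_{\theta\in\mathbb S_T}\max_{t<T}|(gu)_t|/\tau=O_P(T^{-3/8}\sqrt{\log T}).
\]
When $\gamma\le1/2$ and $\theta\in\mathbb S_T$, we have $\psi_t^\theta=1/(\sigma_t+\tau+(gu)_t)$. Hence $\psi_t^\theta\le2\psi_t$ and $\psi^\theta_t=\psi_t-\psi_t^2(gu)_t(1+O(\gamma))$. Apply \eqref{eq:lln} with $\nu_t=\psi_t^2\le T^{1/4}$ to obtain
\[
\sum\nolimits_t\psi_t^\theta u_{t-j}=O_P(\sqrt W)-Wg_j^\top+\|g\|\,O_P\bigl(T^{3/4}+W\gamma\log T\bigr).
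\]
The last term is $\|g\|\,o_P(W)$, and the right side of \eqref{eq:test} is at most $2z\sqrt W$. Since $\|g\|\le C\max_{j\le N}|g_j|$, it follows that $\|g\|=O_P(z/\sqrt{T\log T})$ on $\mathbb U_T$. This holds for each $i$, and \eqref{eq:span} completes the proof.
\end{proof}

\end{document}
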